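\documentclass[12pt]{article}
\usepackage{amsfonts,latexsym,amsmath,amssymb}

\def\a{\alpha}
\def\e{\varepsilon}
\def\z{\zeta}
\def\w{\omega}
\def\Lip{\mathrm{Lip}}
\def\tr{\mathrm{tr}}
\def\K{\mathcal{K}}
\def\V{\mathcal{V}}
\def\Lop{\mathcal{L}}
\def\fin{\hfill$\Box$\medskip}

\title{A curvature-free Hessian estimate and the H-J-B equations with Lipschitz controlled diffusion on complete Riemannian manifolds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We prove that on a complete Riemannian manifold every Lipschitz function is uniformly close to a single smooth function whose Hessian is bounded above along all bounded Lipschitz vector fields. The constant in the estimate depends only on the dimension, and nothing is assumed about curvature or injectivity radius. We apply this to recursive control problems with Lipschitz diffusion coefficients and costs and a locally Lipschitz drift of linear growth, uniformly over a compact control set. The Dynamic Programming Principle holds, and the value function is the unique continuous viscosity solution of polynomial growth to the H-J-B equation. The Lipschitz condition on the diffusion cannot be replaced by any modulus of continuity $\mu$ with $\mu(s)/s\to\infty$ as $s\to0$.\\
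\par \textit{Keywords:} Hessian estimate; Dynamic programming principle; Complete Riemannian manifold; Viscosity solution.
\end{abstract}

\section{Introduction}

Peng [17] studied stochastic control problems whose cost is given by a BSDE, as it is for the recursive utilities of El Karoui, Peng and Quenez [9]. He proved the Dynamic Programming Principle (DPP) and showed that the value function solves a Hamilton-Jacobi-Bellman (H-J-B) equation in the viscosity sense. In $R^n$ this theory needs only Lipschitz coefficients. Zhu [20] asked whether it survives on a Riemannian manifold. That paper obtains the DPP on compact manifolds by an embedding, and obtains uniqueness when the noise fields are parallel.

An embedding gives no information at infinity. On a noncompact manifold one needs a function, comparable to the distance, whose Hessian is bounded above in the directions of the noise. Such a function usually comes from the Hessian comparison theorem [10], which requires a lower bound on the curvature. Accordingly, the comparison theorems of Azagra, Ferrera and Sanz [1] on noncompact manifolds restrict the curvature and the injectivity radius, the existence theorem of Rakotomalala [18] assumes bounded geometry, and curvature enters the criteria of X.-M. Li [13]. Driver [8] needs no curvature bound. He treats a fixed finite family of vector fields, and for Brownian noise their Lie brackets must be Lipschitz too.

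This leaves the following question: is the Lipschitz condition alone enough on every complete manifold, however the control enters the diffusion? A controller can switch among infinitely many vector fields, and can turn the noise on exactly where the geometry pushes the state outwards. So we need a pointwise estimate which holds for all Lipschitz fields at once. We prove such an estimate, and the answer is yes.

\vspace{3mm}

Let $(M,g)$ be a connected complete Riemannian manifold of dimension $n$ without boundary. Fix $o\in M$ and put $\rho=d(o,\cdot)$. For a locally Lipschitz vector field $V$, let $\Lip V$ be the essential supremum of the operator norm $|\nabla V|$. Thus $\Lip V\le L$ means $|L_{xy}V(x)-V(y)|\le Ld(x,y)$, where $L_{xy}$ is parallel transport along a minimizing geodesic. Our main result is the following.

\medskip
{\bf Theorem 1.1.} There is a constant $C_n$, depending only on $n$, with this property. For every $1$-Lipschitz function $F$ on $M$ and every $\e>0$ there exists $\psi\in C^\infty(M)$ such that $|\psi-F|\le C_n\e$, $|\nabla\psi|\le C_n$, and
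$$
\nabla^2\psi(V,V)(x)\le C_n\big(\e^{-1}|V(x)|^2+\e L^2\big) \eqno{(1.1)}
$$
for every $x\in M$ and every vector field $V$ on $B(x,\e)$ with $\Lip V\le L$.
\medskip

The function $\psi$ does not depend on $V$. This is what makes it usable for control.

Let $W$ be a $d$-dimensional Brownian motion with augmented filtration $(\mathcal F_s)$, and let $U$ be a compact metric space. The admissible controls $v(\cdot)\in\mathcal U_{t,T}$ are the progressively measurable $U$-valued processes on $[t,T]$. Let $b,\sigma_1,\dots,\sigma_d$ be vector fields, continuous in $(t,x,v)\in[0,T]\times M\times U$, and put
$$
\Lop^v_t\varphi=b\varphi+\frac12\sum_{\a=1}^d\nabla^2\varphi(\sigma_\a,\sigma_\a).
$$
The state $X=X^{t,x;v.}$ starts from $X_t=x$ and solves the It\^o equation
$$
d\varphi(X_s)=\Lop_s^{v_s}\varphi(X_s)ds+\sum_{\a=1}^d(\sigma_\a\varphi)(s,X_s,v_s)dW^\a_s,\qquad \varphi\in C^2(M). \eqno{(1.2)}
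$$
Let $f:[0,T]\times M\times R\times R^{d}\times U\to R$ and $\Phi:M\to R$ be continuous. We assume, uniformly in $(t,v)$:

(A1). $|\sigma_\a(t,o,v)|+\Lip\,\sigma_\a(t,\cdot,v)\le K$ for $\a=1,\dots,d$;

(A2). $b$ is locally Lipschitz in $x$, and $|b|\le K(1+\rho)$;

(A3). $f$ is $K$-Lipschitz in each of $x,y,z$, and $\Phi$ is $K$-Lipschitz.

\noindent
The equation of [20] is the case $\sigma_\a=v_\a V_\a$, $b=v_0V_0+\frac12\sum_\a v_\a^2\nabla_{V_\a}V_\a$. It satisfies (A1) and (A2) whenever the smooth fields $V_0,\dots,V_d$ are uniformly Lipschitz.

In a chart, (1.2) has locally Lipschitz coefficients, so it has a unique solution up to an explosion time. We shall see that no control produces explosion. Then we can solve
$$
-dY_s=f(s,X_s,Y_s,Z_s,v_s)ds-Z_sdW_s,\qquad Y_T=\Phi(X_T), \eqno{(1.3)}
$$
and define the value function $u(t,x):=\mbox{essinf}_{v(\cdot)\in\mathcal U_{t,T}}Y^{t,x;v.}_t$.

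Sections 2 and 3 prove Theorem 1.1; their notation is independent of the control problem. Under (A1)--(A3), Section 4 proves the DPP, and Section 5 identifies $u$ as the unique continuous viscosity solution of polynomial growth. Section 5 also shows that the Lipschitz condition in (A1) is sharp.

Several ingredients of the proof are classical. We use the regularizations of Lasry and Lions [12] and of Richberg [19], Calabi's device of passing to an interior point of a geodesic [5], and successive perturbations of a maximum in the manner of Borwein and Preiss [3]. The operator $\tr A^{-1}$ is a nonsymmetric version of the one in Donaldson's $J$-equation [7], and we estimate it by a Legendre transform and De Giorgi's level set method. Choosing vector fields by maximizing a determinant is an idea of Nagel, Stein and Wainger [15].

\section{The estimate along finitely many vector fields}

Let $V_1,\dots,V_m$ be smooth vector fields with bounded covariant derivatives. For $\xi\in R^m$ put $V_\xi=\sum\xi_\a V_\a$, and let $S_\xi$ be the time-one map of its flow. In this section $C$ denotes constants depending only on $m$, and $B_r$ is the ball of $R^m$ with center $0$ and radius $r$.

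\medskip
{\bf Theorem 2.1.} There are $\lambda\in(0,1)$ and $c_*$, depending only on $m$, with this property. Suppose $|V_\xi|\le|\xi|$ and $|\nabla V_\xi|\le|\xi|$. Let $F:M\to R$ and $\varrho:M\to(0,1]$ be bounded and $\lambda$-Lipschitz, with $\inf\varrho>0$. Suppose that for every $z\in M$ there is $p_z\in R^m$ such that
$$
F(S_\xi z)\le F(z)+p_z\cdot\xi+\lambda\varrho(z)^2,\qquad|\xi|\le\varrho(z). \eqno{(2.1)}
$$
Then there is a $2$-Lipschitz function $\psi$, with $F\le\psi\le F+\varrho^2$, such that for every $x$ some $p\in T_x^*M$ with $|p|\le2$ satisfies
$$
\psi(S_\xi x)\le\psi(x)+p(V_\xi)+c_*|\xi|^2,\qquad\xi\in R^m. \eqno{(2.2)}
$$

The idea is as follows. Seen from a short geodesic, the failure of the flows to commute is described by a $1$-form on $R^m$ with bounded curl. A bounded curl need not have a Lipschitz primitive [14], but adding a gradient gives a one-sided bound on the derivative. The description is accurate only on a limited range of scales, so it must be renewed again and again, and the losses must be summable. We need five lemmas. The first two concern only $R^m$, where we identify vector fields with $1$-forms.

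Write $A_s$ and $A_a$ for the symmetric and skew parts of a real $m\times m$ matrix $A$. With the operator norm, set
$$
\mathcal D=\{A:A_s\ge4I,\ |A_a|\le1\},\quad J(A)=\tr A^{-1},\quad\K_\tau=\{A\in\mathcal D:J(A)\le\tau\}.
$$
On $\mathcal D$ we have $|A^{-1}|\le\frac14$, so $J$ is Lipschitz there.

\medskip
{\bf Lemma 2.2.} If $A\in\K_{1/10}$, then $A_s\ge9I$. On $\mathcal D$, for fixed $A_a$, the function $J$ is convex and nonincreasing in $A_s$.

{\bf Proof: }Write $A=A_s^{1/2}(I+T_A)A_s^{1/2}$, where $T_A$ is skew and $|T_A|\le\frac14$. Then
$$
(A^{-1})_s=A_s^{-1/2}(I-T_A^2)^{-1}A_s^{-1/2}\ge\tfrac{16}{17}A_s^{-1},
$$
which gives the first claim.

Call a real matrix $P$ sectorial if $|\mathrm{Im}\langle Pz,z\rangle|<\mathrm{Re}\langle Pz,z\rangle$ for all complex $z\ne0$. Equivalently, $P_s>0$ and $|T_P|<1$. Inverses of sectorial matrices are sectorial. The matrix $A$ is sectorial, and so is $A^2$, because
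$$
\langle A^2z,z\rangle=|A_sz|^2-|A_az|^2+2i\,\mathrm{Im}\langle A_az,A_sz\rangle,\qquad|A_az|\le\tfrac14|A_sz|.
$$
Put $P=A^{-1}$ and $Q=A^{-2}$. The first derivative of $J$ in a symmetric direction $H$ is $-\tr(QH)$, which is nonpositive if $H\ge0$. With $N=P_s^{1/2}HQ_s^{1/2}$, the second derivative is
$$
2\tr(HPHQ)=2\tr(N^{\top}N)+2\tr(N^{\top}T_PNT_Q)\ge0. \eqno{\Box}
$$

The next lemma says that the condition $DG\in\K_\tau$ can be restored, with little loss, after a perturbation of $G$ which is small only in the uniform norm.

\medskip
{\bf Lemma 2.3.} Let $\tau,\e>0$ and $\tau':=\tau+\sqrt\e\le\frac1{10}$. Let $G,G'\in C^\infty(\bar B_1;R^m)$ satisfy
$$
DG\in\K_\tau,\qquad|(DG')_a|\le1,\qquad|G'-G|\le\e.
$$
Then there is $q\in C^\infty(\bar B_1)$ with $|q|\le C\e$ and
$$
DG'+D^2q\in\K_{\tau'}\quad\mbox{on }\bar B_1. \eqno{(2.3)}
$$

{\bf Proof: }{\it Step 1: an envelope.} Let $\mathcal S$ be the set of smooth $q\le0$ which satisfy (2.3), and let $\bar q=\sup\mathcal S$. For large $N$, the function $N(|\xi|^2-1)$ belongs to $\mathcal S$ and $\bar q+N|\xi|^2$ is convex. So $\bar q$ is continuous on $\bar B_1$ and vanishes on the boundary.

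The Hessian of a regularized maximum of smooth functions dominates a convex combination of their Hessians. By Lemma 2.2, regularized maxima therefore preserve (2.3). By compactness, $\bar q$ is then a uniform limit of elements of $\mathcal S$. So it is enough to prove $\bar q\ge-C\e$.

Suppose that $\bar q(\z)<0$, that $\bar q(\z+h)\ge\bar q(\z)+a\cdot h+\frac12Hh\cdot h+o(|h|^2)$, and that $DG'(\z)+H\in\mathcal D$. We claim that
$$
J(DG'(\z)+H)\ge\tau'. \eqno{(2.4)}
$$
Otherwise, take $\eta>0$ small and then $r>0$ small. The polynomial
$$
\bar q(\z)+a\cdot h+\tfrac12Hh\cdot h+\eta(r^2-3|h|^2)
$$
is negative and satisfies (2.3) for $|h|\le r$, and it lies below $\bar q-\eta r^2$ near $|h|=r$. Its regularized maximum with an element of $\mathcal S$ close to $\bar q$ belongs to $\mathcal S$ and exceeds $\bar q$ at $\z$. This is impossible.

{\it Step 2: two inverse maps.} Put $\Pi=-\e\sqrt{1-|\xi|^2}$ and $\mu=\max(\Pi-\bar q)$. We must show $\mu\le C\e$, so assume $\mu\ge\e$. The map $G_0=G+\nabla\Pi$ is proper on $B_1$, and $DG_0\in\K_\tau$. Hence it has a smooth inverse $\xi_0:R^m\to B_1$, with
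$$
|D\xi_0|\le\tfrac14,\qquad\mathrm{div}\,\xi_0\le\tau .
$$
Choose a ball $B'\Subset B_1$ outside which $\Pi-\bar q\le\mu/8$. For small $\eta>0$ set
$$
q_\eta(\xi)=\min_{\z\in\bar B_1}\Big\{\bar q(\z)+\frac{|\xi-\z|^2}{2\eta}\Big\},\qquad G_1=G'+\nabla q_\eta .
$$
As $\eta\to0$, $q_\eta$ tends to $\bar q$ and the minimizer $\z$ tends to $\xi$, uniformly. We have $D^2q_\eta\le I/\eta$, and a local bound $D^2\bar q\ge H$ with constant $H$ gives $D^2q_\eta\ge H(I+\eta H)^{-1}$. Also $D^2\bar q\ge9I-(DG')_s$ by Lemma 2.2. So for small $\eta$ we have $q_\eta\in C^{1,1}(\bar B')$ and $(DG_1)_s\ge8I$ a.e. in $B'$.

Where $q_\eta$ is negative and twice differentiable, (2.4) applies at the minimizer $\z$ with $H=D^2q_\eta(\xi)$. For small $\eta$ it gives $J(DG_1(\xi))\ge\tau+\sqrt\e/2$. Thus $G_1$ is a bi-Lipschitz map of $B'$ onto an open set $O$, and its inverse $\xi_1$ satisfies $|D\xi_1|\le\frac14$. The difference $E=\xi_1-\xi_0$ satisfies
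$$
\mathrm{div}\,E\ge\sqrt\e/2\quad\mbox{a.e. on }\{p\in O:q_\eta(\xi_1(p))<0\}. \eqno{(2.5)}
$$

{\it Step 3: an approximate potential for $E$.} Put $\hat q=q_\eta-\Pi$, so that $G_1=G_0+(G'-G)+\nabla\hat q$. For $p\in O$ define, integrating along the segment,
$$
Q(p)=\int_{[\xi_0(p),\xi_1(p)]}(p-G_0(\xi))\cdot d\xi-\hat q(\xi_1(p)).
$$
Since $|(DG_0)_a|\le1$, the gradients of $\int_{[a,a']}G_0$ with respect to $a'$ and $a$ differ from $G_0(a')$ and $-G_0(a)$ by at most $|a'-a|$. Consequently
$$
\nabla Q=E+(D\xi_1)^{\top}\big((G'-G)(\xi_1)+R_1\big)+(D\xi_0)^{\top}R_0,\qquad|R_0|,|R_1|\le|E|,
$$
and so
$$
|\nabla Q-E|\le\tfrac12|E|+\e\quad\mbox{a.e.} \eqno{(2.6)}
$$
The monotonicity of $G_0$ gives $Q\le-\hat q(\xi_1)$. If $\xi_*\in B'$ minimizes $\hat q$ and $p=G_1(\xi_*)$, then $|p-G_0(\xi_*)|\le\e$. Hence $|E(p)|\le\e/4$ and $Q(p)\ge-\hat q(\xi_*)-\e^2$.

Therefore, for small $\eta$, the function $Q$ attains a maximum $\bar\mu\ge3\mu/4$ at some $p_0\in O$. The set $\{Q\ge\bar\mu/2\}$ is compact in $O$, and (2.5) holds on it.

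{\it Step 4: level sets.} Put $Z=Q-\e|p-p_0|$. By (2.6),
$$
E\cdot\nabla Z\ge\tfrac12|E|^2-2\e|E|\ge-2\e^2,\qquad|\nabla Z|\le4 .
$$
For $t\ge\bar\mu/2$ let $\mathcal I(t)=\int_O(Z-t)^+dp$. Testing (2.5) with $(Z-t)^+$ gives, for a.e. $t$,
$$
\frac{\sqrt\e}2\,\mathcal I(t)\le-\int_{\{Z>t\}}E\cdot\nabla Z\,dp\le2\e^2|\{Z>t\}|=-2\e^2\mathcal I'(t).
$$
Hence $\mathcal I(3\bar\mu/4)\le\mathcal I(\bar\mu/2)\exp(-\bar\mu\e^{-3/2}/16)$. The term $-\e|p-p_0|$ gives $\mathcal I(\bar\mu/2)\le C\bar\mu^{m+1}\e^{-m}$. The bound on $\nabla Z$ gives $\mathcal I(3\bar\mu/4)\ge\bar\mu^{m+1}/C$. We conclude that $\bar\mu\le16\e^{3/2}\log(C\e^{-m})\le C\e$.
\fin

We return to $M$. In the next three lemmas we assume only
$$
|\nabla V_\xi|\le|\xi|,\qquad|[V_\xi,V_\z]|\le2|\xi||\z|. \eqno{(2.7)}
$$
A \emph{path} is a polygonal curve $\w:[0,1]\to R^m$ with $\w(0)=0$ and constant speed $|\w|$. It is a \emph{loop} if $\w(1)=0$. To concatenate two paths we translate the second. Let $P_\w$ be the time-one map of $\dot x=V_{\dot\w}(x)$, and write $P^*V=(DP)^{-1}(V\circ P)$.

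Let $|\w|,|\xi|\le1$. Gronwall's inequality gives the first of the bounds
$$
\Lip(P_\w^{\pm1})\le e^{|\w|},\qquad|P_\w^*V_\z-V_\z|\le C|\w||\z|. \eqno{(2.8)}
$$
The second follows because the time derivative of the pull-back of $V_\z$ is the pull-back of $[V_{\dot\w},V_\z]$. Estimating the length of $s\mapsto S_{(1-s)\xi}P_\w S_{s\xi}x$ by (2.8), we get
$$
d(P_\w S_\xi x,S_\xi P_\w x)\le C|\w||\xi|. \eqno{(2.9)}
$$
Define a vector field, linear in $\z$, by
$$
\Theta(\xi,\z)=S_\xi^*V_\z-\int_0^1S_{s\xi}^*V_\z\,ds .
$$
By (2.8), $|\Theta(\xi,\z)|\le C|\xi||\z|$. The maps $H_s=P_{\w|[s,1]}\circ S_{\w(s)}$ join $H_0=P_\w$ to $H_1=S_{\w(1)}$. Duhamel's formula gives
$$
\partial_sH_s=-DH_s\,\Theta(\w(s),\dot\w(s)),\qquad\Lip H_s\le e^{2|\w|}. \eqno{(2.10)}
$$
In particular,
$$
d(P_\w x,S_{\w(1)}x)\le C|\w|^2. \eqno{(2.11)}
$$

{\bf Lemma 2.4.} There is $\beta=\beta(m)\ge35$ such that the following holds for $\Lambda\ge1$ and $0<r\le r(m,\Lambda)$. Let $\gamma:[0,t_1]\to M$ be a minimizing geodesic of speed $\nu\le1$, where $t_1=r^{3/2}/2$. Then there is a smooth $1$-form $\theta$ on $R^m$, with $|(D\theta)_a|\le\beta$ on $B_r$, such that for every loop with $|\w|\le2\Lambda r$,
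$$
\frac{d^2(\gamma(0),P_\w\gamma(t_1))}{2t_1}\le\frac{t_1\nu^2}2+\int_\w\theta+r^{21/10}.
$$

{\bf Proof: }Define a smooth $1$-form by
$$
\theta^0_\xi(\z)=\frac1{t_1}\int_0^{t_1}\big\langle\dot\gamma(t),\Theta(\xi,\z)(\gamma(t))\big\rangle dt.
$$
Let $\w$ be a loop with $|\w|\le5\Lambda r$. Put $\Theta_s=\Theta(\w(s),\dot\w(s))$, so that $|\Theta_s|\le C_\Lambda r^2$.

Let $t_2=r^{7/4}$ and $t_0\in[0,t_1-t_2]$. Let $s(t)$ equal $1$ before $t_0$, equal $0$ after $t_0+t_2$, and be affine in between. The curve $H_{s(t)}\gamma(t)$ joins $\gamma(0)$ to $P_\w\gamma(t_1)$. By (2.10) its velocity is
$$
DH_{s(t)}\big(\dot\gamma+t_2^{-1}1_{[t_0,t_0+t_2]}\Theta_{s(t)}\big).
$$
So half of the integral of its squared speed is at most
$$
\frac{t_1\nu^2}2+\int_0^1\langle\dot\gamma,\Theta_s\rangle(t_0+(1-s)t_2)\,ds+C_\Lambda\Big(\frac{r^4}{t_2}+rt_1\Big).
$$
Now average over $t_0$. For each $s$, the average of $\langle\dot\gamma,\Theta_s\rangle$ over a subinterval of length $t_1-t_2$ differs from its average over $[0,t_1]$ by at most $C_\Lambda r^2t_2/t_1$. Hence
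$$
\frac{d^2(\gamma(0),P_\w\gamma(t_1))}{2t_1}\le\frac{t_1\nu^2}2+\int_\w\theta^0+C_\Lambda r^{9/4}. \eqno{(2.12)}
$$
Put $\Delta(\w)=\sup_xd(x,P_\w x)$. Since $\gamma$ minimizes, the left side of (2.12) is at least $t_1\nu^2/2-\Delta(\w)$. Using the reversed loop as well, we obtain
$$
\Big|\int_\w\theta^0\Big|\le\Delta(\w)+C_\Lambda r^{9/4}. \eqno{(2.13)}
$$

Put $a=r^{10/9}$, and let $\theta$ be the average of $\theta^0(\cdot+\z)$ over $\z\in[0,a]^m$. On $B_r$, each component of $d\theta$ is $a^{-2}$ times an average of integrals of $\theta^0$ around squares of side $a$. Join such a square to $0$ by a segment traversed twice. The resulting loop has $\Delta\le Ca^2$, by (2.8) and (2.9). For small $r$ we have $C_\Lambda r^{9/4}\le a^2$. So (2.13) gives $|(D\theta)_a|\le\beta$, with $\beta$ independent of $\Lambda$.

Finally let $|\w|\le2\Lambda r$ and $\z\in[0,a]^m$. The difference $\int_{\w+\z}\theta^0-\int_\w\theta^0$ is the integral of $\theta^0$ over a loop whose map is $P_\w^{-1}S_{-\z}P_\w S_\z$. By (2.9) and (2.13), its absolute value is at most $C_\Lambda ra=C_\Lambda r^{19/9}$. Since $19/9>21/10$, the lemma follows from (2.12).
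\fin

Fix a bounded continuous function $\phi$ and a $1$-Lipschitz function $F$ on $M$. Put
$$
\phi_t(z)=\max_{y\in M}\Big\{\phi(y)-\frac{d^2(y,z)}{2t}\Big\}.
$$
The triangle inequality gives
$$
\phi_t(z')\le\phi_{t+t'}(z)+\frac{d^2(z,z')}{2t'}. \eqno{(2.14)}
$$
To a scale $r$ we attach $\ell=r^{3/2}$ and $\e=r^{21/10}$. A \emph{support at scale $r$} with parameters $(c,\tau,\nu,\Gamma)$ consists of points $z,y\in M$ and a smooth $1$-form $w$ on $\bar B_r$ such that:

(S1). $\beta^{-1}(cI-Dw)\in\K_\tau$ on $\bar B_r$;

(S2). $\phi_\ell(P_\w z)\le\phi_\ell(z)+\int_\w w+\e$ for all paths with $|\w|\le r$;

(S3). $F(S_\xi z)+\Gamma\le\phi_\ell(z)+\int_{[0,\xi]}w$ for $|\xi|\le r$;

(S4). $y$ attains the maximum which defines $\phi_\ell(z)$, and $d(z,y)=\nu\ell$.

\medskip
{\bf Lemma 2.5.} Let $r\le r(m)$. Suppose there is a support at scale $r$ with $\nu\le1$ and $\tau+r^{1/20}\le\frac1{10}$. Then there is a support at scale $r^*=r/20$ with
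$$
c^*\le c+Cr^{1/10},\quad\tau^*=\tau+r^{1/20},\quad\nu^*\le\nu+Cr^{3/10},\quad\Gamma^*=\Gamma-r.
$$

{\bf Proof: }A constant $\Lambda=\Lambda(m)$ will be fixed in Step 3, and $r$ is small in terms of it. Let $\gamma:[0,\ell]\to M$ be a minimizing geodesic from $z$ to $y$, and put $z_t=\gamma(\ell-t)$. By (S4) and (2.14),
$$
\phi_t(z_t)=\phi(y)-t\nu^2/2,\qquad0<t\le\ell. \eqno{(2.15)}
$$
Let $\theta$ be given by Lemma 2.4 for the first half of $\gamma$.

{\it Step 1: $\theta$ is close to $w$, up to a gradient.} Let $\w,\w'$ be paths with the same endpoint, with $|\w|\le\Lambda r$ and $|\w'|\le r$. By (2.14) and (2.8),
$$
\phi_{\ell/2}(P_\w z_{\ell/2})\le\phi_\ell(P_{\w'}z)+e^{2r}\ell^{-1}d^2(z,P_{\w'}^{-1}P_\w z_{\ell/2}).
$$
The last distance is at most $\ell$ by (2.11), so removing the factor $e^{2r}$ costs at most $\e$. Now (S2), Lemma 2.4 and (2.15) give
$$
\phi_{\ell/2}(P_\w z_{\ell/2})-\phi_{\ell/2}(z_{\ell/2})\le\int_\w\theta+\int_{\w'}(w-\theta)+3\e. \eqno{(2.16)}
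$$
Taking $\w$ constant, we find $|\int_{\w'}(w-\theta)|\le3\e$ for all loops of length at most $r$.

A closed polygon of length $l$ in $B_{r/4}$ can be cut into at most $2l/r+1$ arcs of length at most $r/2$. Each arc can be closed up through $0$. So the integral of $w-\theta$ around the polygon has absolute value at most $3\e(2l/r+1)$. Traversing the polygon many times improves this to $6\e l/r$. Hence
$$
\xi\longmapsto\inf\Big\{\int_\w(w-\theta)+\frac{6\e}r|\w|:\ \w\subset B_{r/4},\ \w(1)=\xi\Big\}
$$
is finite and Lipschitz, and its gradient differs from $w-\theta$ by at most $6\e/r$. Mollifying it, we obtain a smooth form $w'$ on $\bar B_{r/5}$ such that $w'-\theta$ is exact and $|w'-w|\le7\e/r$. For $\w\subset\bar B_{r/5}$ take $\w'=[0,\w(1)]$. Then the right side of (2.16) is at most $\int_\w w'+5\e$.

{\it Step 2: restoring (S1).} With $a=r/5$, put $G(\xi)=(\beta a)^{-1}(ca\xi-w(a\xi))$, and define $G'$ in the same way from $w'$. Then $DG\in\K_\tau$, $|(DG')_a|\le1$ and $|G'-G|\le r^{1/10}$. Take $q$ from Lemma 2.3 and put $w''=w'-\beta a(\nabla q)(\cdot/a)$. Then
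$$
\beta^{-1}(cI-Dw'')\in\K_{\tau^*}\quad\mbox{on }\bar B_{r/5},
$$
and $w''-w'$ is the gradient of a function bounded by $C\e$. It follows that
$$
\phi_t(P_\w z_t)-\phi_t(z_t)\le\int_\w w''+C_1\e \eqno{(2.17)}
$$
whenever $0<t\le\ell/2$, $\w\subset\bar B_{r/5}$ and $|\w|\le\Lambda r$. For $t=\ell/2$ this comes from Step 1. For smaller $t$ use (2.14), (2.8) and (2.15); the additional error is at most $(e^{2\Lambda r}-1)\ell\le\e$. The constant $C_1$ depends only on $m$, and not on $\Lambda$.

{\it Step 3: restoring (S2).} Let $\ell^*,\e^*$ be attached to $r^*$. Put
$$
\Lambda=60C_1+1,\qquad\eta=100C_1r^{1/10},\qquad\kappa=\e^*/(2r^*).
$$
On the paths allowed in (2.17) consider
$$
\mathcal E(\w)=\phi_{\ell^*}(P_\w z_{\ell^*})-\phi_{\ell^*}(z_{\ell^*})-\int_\w w''-\eta|\w(1)|^2-\kappa|\w|.
$$
It vanishes on the constant path. Choose $\w^*$ with $\mathcal E(\w^*)\ge\max\{0,\sup\mathcal E-\e^*/2\}$, and let $\xi^*=\w^*(1)$. By (2.17), $\eta|\xi^*|^2+\kappa|\w^*|\le C_1\e$. So $|\xi^*|\le r/10$ and $|\w^*|\le60C_1r$. Set
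$$
z^*=P_{\w^*}z_{\ell^*},\qquad w^*(\xi)=w''(\xi^*+\xi)+2\eta(\xi^*+\xi),\qquad c^*=c+2\eta.
$$
Then (S1) holds at scale $r^*$. If $|\w|\le r^*$, then $\w^*$ followed by $\w$ is an allowed path. Comparing its value of $\mathcal E$ with $\mathcal E(\w^*)$ gives (S2), with error $\kappa r^*+\e^*/2=\e^*$.

{\it Step 4: (S3) and (S4).} Let $|\xi|\le r^*$. We use $\mathcal E(\w^*)\ge0$ and (2.15), and then Stokes' formula with $|(Dw'')_a|\le\beta$:
$$
\begin{aligned}
\phi_{\ell^*}(z^*)+\int_{[0,\xi]}w^*&\ge\phi_\ell(z)+\int_{\w^*}w''+\int_{[\xi^*,\xi^*+\xi]}w''\\
&\ge\phi_\ell(z)+\int_{[0,\xi^*+\xi]}w-Cr^2\ \ge\ F(S_{\xi^*+\xi}z)+\Gamma-Cr^2.
\end{aligned}
$$
By (2.8) and (2.11), $d(S_\xi z^*,S_{\xi^*+\xi}z)\le C\ell$. This proves (S3) with $\Gamma^*=\Gamma-r$.

Choose $y^*$ and $\nu^*$ as in (S4) for $\phi_{\ell^*}(z^*)$, and put $\nu'=e^{\Lambda r}\nu$. The point $\hat z=P_{\w^*}z_{2\ell^*}$ satisfies $d(\hat z,y^*)\le\ell^*(\nu'+\nu^*)$. Therefore
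$$
\begin{aligned}
\phi_{2\ell^*}(\hat z)&\ge\phi_{\ell^*}(z^*)+\ell^*\Big[\frac{(\nu^*)^2}2-\frac{(\nu'+\nu^*)^2}4\Big]\\
&\ge\phi_{2\ell^*}(z_{2\ell^*})+\int_{\w^*}w''+\ell^*\Big[\frac{(\nu^*-\nu')^2}4-\frac{(\nu')^2-\nu^2}2\Big].
\end{aligned}
$$
The second line again uses $\mathcal E(\w^*)\ge0$ and (2.15). Comparing with (2.17) for $t=2\ell^*$, we get $(\nu^*-\nu')^2\le C\e/\ell+Cr\le Cr^{3/5}$.
\fin

Iteration gives a maximum principle of the type introduced by Omori [16].

\medskip
{\bf Lemma 2.6.} There are $r_0,\lambda_0\in(0,1)$ and $c_1$, depending only on $m$, with this property. Let $h$ be $\lambda_0$-Lipschitz, and let $\phi-h$ attain its maximum at $z$. Suppose that for some $p\in R^m$ and all $|\xi|\le1$,
$$
h(S_\xi z)\le h(z)+p\cdot\xi+\lambda_0,\qquad F(S_\xi z)\le F(z)+p\cdot\xi+\lambda_0.
$$
Then for every integer $k\ge0$, with $r_k=20^{-k}r_0$, there is $y\in M$ such that:

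(i) $\phi(y)-F(y)\ge\phi(z)-F(z)-1$;

(ii) $\phi(y')\le\phi(y)+d(y,y')+o(d(y,y'))$ as $y'\to y$;

(iii) $\phi(S_\xi y)+\phi(S_{-\xi}y)-2\phi(y)\le c_1r_k^2$ whenever $|\xi|=r_k$.

{\bf Proof: }Take $r_0$ small and $\lambda_0=r_0^{21/10}/3$. We may assume $h(z)=\phi(z)$. For $\ell=r_0^{3/2}$ we have $\phi_\ell\le h+\lambda_0^2\ell/2$ and $\phi_\ell(z)\ge h(z)$. Any maximizer for $\phi_\ell(z)$ lies within $2\lambda_0\ell$ of $z$. By (2.11), the point $z$ and the constant form $w=p$ thus give a support at scale $r_0$ with
$$
c=20m\beta,\quad\tau=\tfrac1{20},\quad\nu\le2\lambda_0,\quad\Gamma=\phi(z)-F(z)-\lambda_0.
$$
The losses in Lemma 2.5 form geometric series. So if $r_0$ is small, there is at every scale $r_k$ a support $(z',y,w)$ with
$$
c\le20m\beta+1,\quad\tau\le\tfrac1{10},\quad\nu\le1,\quad\Gamma\ge\phi(z)-F(z)-\tfrac12.
$$
Now let $\ell,\e$ be attached to $r_k$. Claim (i) follows from (S3) at $\xi=0$ and (S4). Claim (ii) follows from (S4) and $\nu\le1$. For $|\xi|=r_k$, (2.8) and (S2) give
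$$
\phi(S_{\pm\xi}y)-e^{2r_k}\frac{\ell\nu^2}2\le\phi_\ell(S_{\pm\xi}z')\le\phi(y)-\frac{\ell\nu^2}2+\int_{[0,\pm\xi]}w+\e.
$$
Since $(Dw)_s\le cI$, the sum of the two integrals is at most $cr_k^2$. This proves (iii) with $c_1=20m\beta+2$.
\fin

{\bf The proof of Theorem 2.1.} Put $\lambda=\lambda_0/2000$ and $c_*=c_1+1$. Let $s=20^{-N}r_0$, where $N$ is an integer with $20^{-N}\le\inf\varrho$. Consider the $2$-Lipschitz functions $\phi\ge F$ such that
$$
\phi(S_\xi y)+\phi(S_{-\xi}y)-2\phi(y)\le c_*s^2,\qquad y\in M,\ |\xi|=s. \eqno{(2.18)}
$$
This class contains the constant $\sup F$, and it contains its own infimum. From now on $\phi$ denotes that infimum. We claim that $\phi\le F+\varrho^2$.

Suppose this fails at a point $x$. Put $h=F+\varrho^2+\lambda(\inf\varrho)d(\cdot,x)$. By completeness, $\phi-h$ attains its maximum at some $z$, and $\phi(z)-F(z)>\varrho(z)^2$. The function $h$ is $4\lambda$-Lipschitz. It satisfies (2.1) at $z$ with the same $p_z$ and with $5\lambda$ in place of $\lambda$.

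Choose $R=20^{-i}$ with $R\le\varrho(z)<20R$, so that $0\le i\le N$. Replace $g$ by $R^{-4}g$, each $V_\a$ by $RV_\a$, and $(\phi,F,h)$ by $R^{-2}(\phi,F,h)$. The Lipschitz constants of the functions do not change, and (2.7) holds for the new fields and metric. Apply Lemma 2.6 with $k=N-i$ and scale back. We obtain a point $y$ with $\phi(y)>F(y)$, at which (ii) holds and (2.18) holds with $c_1$ in place of $c_*$.

By (ii) and the Lipschitz bound along geodesics from $y$, there is $a>0$ such that
$$
\phi\le\phi(y)+2d(\cdot,y)-\tfrac12\min\{d(\cdot,y),a\}.
$$
For small $\eta>0$ put $\tilde\phi=\min\{\phi,\ \phi(y)-\eta+2d(\cdot,y)\}$. Then $\phi-\eta\le\tilde\phi\le\phi$, and $\tilde\phi=\phi$ outside $B(y,2\eta)$. Outside this ball $\tilde\phi$ therefore satisfies (2.18). Inside it, (2.18) and $\tilde\phi\ge F$ hold by continuity, since both inequalities are strict for $\phi$ at $y$. So $\tilde\phi$ belongs to the class, and $\tilde\phi(y)<\phi(y)$. This contradiction proves the claim.

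Let $N\to\infty$. A subsequence converges locally uniformly to a $2$-Lipschitz function $\psi$ with $F\le\psi\le F+\varrho^2$. By (2.18), $t\mapsto\psi(S_{t\xi}x)-c_*t^2/2$ is concave for $|\xi|=1$. Hence (2.2) holds with $p=d\psi(x)$ wherever $\psi$ is differentiable. Such points are dense, and (2.2) follows at the other points by taking limits.
\fin

\section{The estimate along all Lipschitz vector fields}

The constants of Theorem 2.1 depend on the number of fields. We now show that $n$ successive uses of that theorem take care of all fields at once. In this section $C$ depends only on $n$.

Let $\V$ be the set of smooth vector fields with $|V|\le1$ and $|\nabla V|\le1$, and let $S^V_t$ be the flow of $V$. For $1\le j\le n$ put
$$
\delta_j(x)=\inf_{\dim E=j-1}\ \sup_{V\in\V}\mathrm{dist}(V(x),E),
$$
where $E$ runs over linear subspaces of $T_xM$. Put $\delta_{n+1}=0$. Every smooth compactly supported field has a nonzero multiple in $\V$, so $1\ge\delta_1\ge\dots\ge\delta_n>0$. Parallel transport shows that each $\delta_j$ is $1$-Lipschitz.

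\medskip
{\bf Lemma 3.1.} There is $\kappa=\kappa(n)\in(0,\frac12]$ with this property. For $x_0\in M$ and $1\le j\le n$ there are $V_1,\dots,V_j\in\frac1n\V$ such that, whenever $d(x,x_0)\le\kappa\delta_j(x_0)$ and $V\in\V$, some $\xi\in R^j$ satisfies
$$
|\xi|\le C,\qquad|V(x)-V_\xi(x)|\le C\delta_{j+1}(x).
$$

{\bf Proof: }Let $D_j(x)$ be the supremum of $|V_1\wedge\dots\wedge V_j|(x)$ over fields in $\V$, with $D_0=1$ and $D_{n+1}=0$. The set $\{V(x):V\in\V\}$ is convex and symmetric. If it is an ellipsoid, then $D_j=\delta_1\cdots\delta_j$. In general, John's theorem shows that the two sides agree up to a factor $C$.

Choose $V_1,\dots,V_j\in\V$ whose wedge product $\Omega$ satisfies $|\Omega(x_0)|\ge D_j(x_0)/2$. On $B(x_0,\delta_j(x_0)/2)$ the functions $\delta_1,\dots,\delta_j$ stay within a factor $2$ of their values at $x_0$. So on that ball
$$
|\nabla\Omega|\le jD_{j-1}\le CD_j(x_0)/\delta_j(x_0).
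$$
For small $\kappa$ it follows that $|\Omega(x)|\ge D_j(x)/C$ when $d(x,x_0)\le\kappa\delta_j(x_0)$.

Let $V_\xi(x)$ be the orthogonal projection of $V(x)$ on the span of the $V_i(x)$. Cramer's rule gives $|\xi_i|\le D_j/|\Omega|\le C$. Also $|V-V_\xi|\le D_{j+1}/|\Omega|\le C\delta_{j+1}$ at $x$. Finally divide the fields by $n$.
\fin

{\bf Lemma 3.2.} Let $F$ be bounded and $1$-Lipschitz, and let $0\le j\le n$. There are a constant $A_j\ge1$, depending only on $n$, and an $A_j$-Lipschitz function $\psi_j$ with $|\psi_j-F|\le j$, such that for every $x$ some $p_x\in T_x^*M$ satisfies
$$
\psi_j(S^V_tx)\le\psi_j(x)+tp_x(V)+A_j\big(t^2+t\delta_{j+1}(x)\big),\quad V\in\V,\ 0\le t\le1. \eqno{(3.1)}
$$

{\bf Proof: }For $j=0$ take $\psi_0=F$ and $p_x=0$, since $|V(S^V_tx)|\le\delta_1(x)+t$.

Suppose $\psi_{j-1}$ is constructed, and write $A=A_{j-1}$. Fix $x_0$, put $\delta=\delta_j(x_0)$, and take $V_1,\dots,V_j$ from Lemma 3.1. Then $V_\xi\in\V$ for $|\xi|\le1$. Let $\lambda,c_*$ be the constants of Theorem 2.1 for $m=j$. Set
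$$
F^{x_0}=\psi_{j-1}-\delta\big(\kappa\delta-d(\cdot,x_0)\big)^+,\qquad\varrho=s(\delta_j+\delta),\qquad s=\frac{\kappa\lambda}{16A}.
$$
The function $F^{x_0}$ is $2A$-Lipschitz. For $|\xi|\le\varrho(z)$, the induction hypothesis gives
$$
F^{x_0}(S_\xi z)-F^{x_0}(z)-p_z(V_\xi)\le A\varrho(z)^2+A\varrho(z)\delta_j(z)+\delta\varrho(z)\le\frac{2A}s\varrho(z)^2.
$$
So Theorem 2.1 applies to $F^{x_0}/L$, where $L=2A/(s\lambda)$. Multiplying back by $L$, we obtain a $2L$-Lipschitz function $\psi^{x_0}$ with $F^{x_0}\le\psi^{x_0}\le F^{x_0}+L\varrho^2$. Since $L\varrho(x_0)^2=\kappa\delta^2/2$,
$$
\psi^{x_0}(x_0)<\psi_{j-1}(x_0),\qquad\psi^{x_0}\ge\psi_{j-1}\ \mbox{ outside }B(x_0,\kappa\delta). \eqno{(3.2)}
$$
Define $\psi_j=\inf_{x_0\in M}\psi^{x_0}$. It is $2L$-Lipschitz, and $\psi_{j-1}-1\le\psi_j<\psi_{j-1}$.

Given $x$ and $\eta>0$, choose $x_0$ with $\psi^{x_0}(x)<\min\{\psi_{j-1}(x),\psi_j(x)+\eta\}$. By (3.2), $x$ lies in the ball where Lemma 3.1 applies. For $V\in\V$ take $\xi$ from that lemma. The length of the curve $t'\mapsto S_{(t-t')\xi}S^V_{t'}x$ gives
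$$
d(S^V_tx,S_{t\xi}x)\le C\int_0^t|V-V_\xi|(S^V_{t'}x)dt'\le C\big(t\delta_{j+1}(x)+t^2\big).
$$
Let $p$ be the covector which (2.2) provides for $\psi^{x_0}$ at $x$. It does not depend on $V$, and $|p|\le2L$. Then
$$
\psi_j(S^V_tx)\le\psi^{x_0}(S^V_tx)\le\psi_j(x)+\eta+tp(V)+CL\big(t^2+t\delta_{j+1}(x)\big).
$$
Let $\eta\to0$ along a sequence for which $p$ converges. This gives (3.1).
\fin

{\bf The proof of Theorem 1.1.} Replacing $g$ by $\e^{-2}g$ and $F$ by $F/\e$, we may assume $\e=1$. Put $A=A_n$. If $F$ is bounded, apply (3.1) with $j=n$ to $V$ and $-V$. Since $\delta_{n+1}=0$, the function $\bar\psi=\psi_n$ has these properties:
$$
|\bar\psi-F|\le n,\quad\Lip\,\bar\psi\le A,\quad t\mapsto\bar\psi(S^V_tx)-At^2\mbox{ is concave for all }V\in\V,\ x\in M.
$$
For unbounded $F$ we get such a function by truncation and the Arzel\`a-Ascoli theorem. In the sense of distributions,
$$
\nabla^2\bar\psi(V,V)=VV\bar\psi-(\nabla_VV)\bar\psi\le3A,\qquad V\in\V.
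$$

We first smooth $\bar\psi$ near a point $x_0$. Take the frame of Lemma 3.1 with $j=n$, and let $k$ be the metric near $x_0$ for which it is orthonormal. Then $k(V,V)\le C$ for all $V\in\V$. Applying the last inequality to the fields $V_\xi$ gives $\nabla^2\bar\psi\le3Ak$ as matrix-valued measures. On a small enough ball in normal coordinates at $x_0$, we therefore have $D^2\bar\psi\le4Ak(x_0)$. This inequality has constant coefficients and survives mollification. So near $x_0$, $\bar\psi$ is a uniform limit of smooth functions $\psi$ satisfying
$$
|\nabla\psi|\le C,\qquad\nabla^2\psi(V,V)\le C\quad\mbox{for all }V\in\V. \eqno{(3.3)}
$$

We patch these as in [19]. Take a locally finite cover by such neighborhoods $O_i$, and $\chi_i\in C_c^\infty(O_i;[0,1])$ such that the sets $\{\chi_i=1\}$ cover $M$. Choose $a_i\in(0,1)$ with $a_i\|\chi_i\|_{C^2}\le1$. Let $h_i$ be a local approximation within $a_i$ of $\bar\psi$, plus $a_i(2-4\chi_i)$. Define
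$$
\psi(x)=E\Big[\min_{i:\,x\in O_i}\big(h_i(x)+a_i\vartheta_i\big)\Big],
$$
where the $\vartheta_i$ are independent, with a smooth density supported in $[-\frac12,\frac12]$. The minimum is less than $\bar\psi$, while the $i$-th term exceeds $\bar\psi$ outside the support of $\chi_i$. Hence $\psi$ is locally a smooth concave function of finitely many $h_i$, with nonnegative partial derivatives of sum $1$. So $\psi$ is smooth, $|\psi-F|\le C$, and (3.3) holds on all of $M$.

Finally let $\Lip V\le L$ on $B(x,1)$. The field $(1-2d(\cdot,x))^+V$ has compact support. Its supremum and its Lipschitz constant are at most $3(|V(x)|+L)$. By mollification it is a uniform limit of elements of $C(|V(x)|+L)\V$. Now (1.1) follows from (3.3).
\fin

To allow linear growth we make a conformal change of the metric, as in [8].

\medskip
{\bf Corollary 3.3.} There is $\chi\in C^\infty(M)$ such that, for every Lipschitz vector field $V$ on $M$,
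$$
|\chi-\log(1+\rho)|\le C,\qquad|\nabla\chi|\le\frac C{1+\rho},\qquad\nabla^2\chi(V,V)\le C(|V(o)|+\Lip V)^2.
$$

{\bf Proof: }Choose a smooth $\varrho$ with $1+\rho\le\varrho\le2+\rho$ and $|\nabla\varrho|\le2$, and put $\tilde g=\varrho^{-2}g$. The function $\log\varrho$ is proper and $2$-Lipschitz for $\tilde g$, so $\tilde g$ is complete. The two Levi-Civita connections differ by a tensor of $g$-norm at most $6/\varrho$.

Put $N=|V(o)|+\Lip V$. Then $|V|\le N\varrho$, so $|V|_{\tilde g}\le N$ and $|\tilde\nabla V|_{\tilde g}\le7N$. Apply Theorem 1.1 to $(M,\tilde g)$ with $F=\frac12\log\varrho$ and $\e=1$, and put $\chi=2\psi$. The first two bounds are immediate, and
$$
\nabla^2\chi(V,V)\le\tilde\nabla^2\chi(V,V)+6\varrho^{-1}|\nabla\chi||V|^2\le CN^2. \eqno{\Box}
$$

\section{Dynamic Programming Principle}

We return to the control problem and assume (A1)--(A3). For $p\ge1$ put $\Psi_p=e^{p\chi}$, which is comparable to $(1+\rho)^p$. Corollary 3.3 applies to all the fields $\sigma_\a(t,\cdot,v)$ at once. It gives
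$$
\Lop^v_t\Psi_p\le C_p\Psi_p,\qquad|\sigma_\a\Psi_p|\le C_p\Psi_p\qquad\mbox{for all }(t,v). \eqno{(4.1)}
$$
Here and below $C_p$ depends only on $n,d,K,T$ and $p$.

\medskip
{\bf Lemma 4.1.} For every $(t,x)$ and every admissible control, the solution to (1.2) exists on $[t,T]$, and
$$
E^{\mathcal F_t}\Big[\sup_{s\in[t,T]}(1+\rho(X_s))^p\Big]\le C_p(1+\rho(x))^p. \eqno{(4.2)}
$$

{\bf Proof: }Let $\tau_R$ be the first time at which $\rho(X)\ge R$. By (4.1), the process $e^{-C_ps}\Psi_p(X_s)$ stopped at $\tau_R$ is a supermartingale. Hence
$$
P(\tau_R\le T\,|\,\mathcal F_t)\le C_p\Big(\frac{1+\rho(x)}{1+R}\Big)^p. \eqno{(4.3)}
$$
Closed balls are compact, so there is no explosion. Integrating (4.3), with $p+1$ in place of $p$, gives (4.2).
\fin

So (1.3) has a unique square integrable solution, and $u$ is well defined. Following Peng, let $G^{t,x;v.}_{t,t+\delta}[\eta]$ be the value at time $t$ of the solution to the BSDE (1.3) on $[t,t+\delta]$ with terminal value $\eta$.

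We use the Euclidean theory in the following form (see [17], and [4] with one player). Suppose the state space is $R^N$, the control set is compact, and all coefficients are continuous and uniformly Lipschitz in $(x,y,z)$. Then the value function is deterministic and continuous, satisfies the DPP, and is a viscosity solution to the H-J-B equation.

\medskip
{\bf Theorem 4.2.} Under (A1)--(A3), $u$ is deterministic and continuous, and $u/(1+\rho)$ is bounded. For $0\le\delta\le T-t$,
$$
u(t,x)=\mbox{essinf}_{v(\cdot)\in\mathcal U_{t,t+\delta}}G^{t,x;v.}_{t,t+\delta}\big[u(t+\delta,X^{t,x;v.}_{t+\delta})\big]. \eqno{(4.4)}
$$

{\bf Proof: }For $R\ge1$ multiply $b$ and the $\sigma_\a$ by $\min\{1,(2-\rho/R)^+\}$. The new coefficients satisfy (A1) and (A2) with a constant independent of $R$. Denote the corresponding state and value function by $X^R$ and $u^R$. A state starting in $\bar B(o,2R)$ stays there.

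As in [20], embed $M$ as a closed submanifold of some $R^N$. The coordinates of $X^R$ solve an It\^o equation whose coefficients are Lipschitz and compactly supported on $M$. Extend them to $R^N$ through a tubular neighborhood. Extend $f$ and $\Phi$ from $\bar B(o,2R)$ by McShane's formula in $x$. On that ball $u^R$ is then the restriction of a Euclidean value function $\tilde u^R$. So there it is deterministic and continuous, and it satisfies the DPP.

The processes $X$ and $X^R$ agree until $\tau_R$. By (4.2) and (4.3) with $p=4$,
$$
E^{\mathcal F_t}\Big[\sup_{s\in[t,T]}d^2(X_s,X^R_s)\Big]\le CR^{-2}(1+\rho(x))^4,
$$
uniformly in the control. The standard $L^2$ estimates for BSDEs [9] now give
$$
|u|\le C(1+\rho),\qquad|u-u^R|\le CR^{-1}(1+\rho)^2, \eqno{(4.5)}
$$
with $C$ independent of $R$. So $u$ is deterministic and continuous.

By (4.2), (4.3) and (4.5), the difference $u^R(t+\delta,X^R_{t+\delta})-u(t+\delta,X_{t+\delta})$ tends to $0$ in conditional mean square, uniformly in the control. The same BSDE estimates let us pass to the limit in the DPP for $u^R$. This proves (4.4).
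\fin

\section{The viscosity solution to the H-J-B equation on complete Riemannian manifolds}

The equation attached to our problem is
$$
\left\{
\begin{array}{l}
\partial_tu+\inf_{v\in U}\big\{\Lop^v_tu+f(t,x,u,\{\sigma_\a u\}_{\a=1}^d,v)\big\}=0,\\
u(T,x)=\Phi(x).
\end{array}
\right. \eqno{(5.1)}
$$

{\bf Definition 5.1.} A function $u\in C([0,T]\times M)$ is a viscosity subsolution of (5.1) if $u(T,\cdot)\le\Phi$ and
$$
\partial_t\varphi+\inf_{v\in U}\big\{\Lop^v_t\varphi+f(t,x,u,\{\sigma_\a\varphi\}_{\a=1}^d,v)\big\}\ge0
$$
at every local maximum point in $(0,T)\times M$ of $u-\varphi$, for every $\varphi\in C^{1,2}$. Supersolutions are defined with local minima and the reverse inequalities, and a solution is both. We say that $u$ has polynomial growth if $u/(1+\rho)^k$ is bounded for some $k$.

\medskip
{\bf Theorem 5.2.} Let $M$ be complete and assume (A1)--(A3). If $u_1$ is a subsolution and $u_2$ a supersolution of (5.1), both of polynomial growth, then $u_1\le u_2$. The value function is the unique viscosity solution of polynomial growth.

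{\bf Proof: }{\it Existence.} We keep the notation of the proof of Theorem 4.2. Let $\pi$ be the nearest point projection onto $M\subset R^N$, and let $q$ be the squared Euclidean distance to $M$. The extended coefficients are Lipschitz. On $M$ the noise is tangent, and the normal part of the drift is $\frac12\sum_\a\mathrm{II}(\sigma_\a,\sigma_\a)$, where $\mathrm{II}$ is the second fundamental form. Hence, locally near $M$, the extended operators satisfy $|\Lop^v_tq|+|\sigma_\a q|\le Cq$ (compare [11], Section 1.2).

Suppose $u^R-\varphi$ has a strict local maximum at a point of $(0,T)\times B(o,R)$. Then $\tilde u^R-\varphi\circ\pi-q/\eta$ has local maxima which converge to that point as $\eta\to0$, and $q/\eta\to0$ along them. The viscosity inequality for $\tilde u^R$ thus passes to the limit. Minima are treated in the same way. So $u^R$ solves (5.1) on $B(o,R)$. By (4.5) and the stability of viscosity solutions, $u$ solves (5.1) on $M$.

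{\it Comparison.} The difference $w=u_1-u_2$ satisfies, in the viscosity sense,
$$
\partial_tw+\sup_{v\in U}\big\{\Lop^v_tw+K|w|+K|\{\sigma_\a w\}_{\a=1}^d|\big\}\ge0. \eqno{(5.2)}
$$
This is the usual linearization (see [2], [4]), and it is local. Indeed, near a strict local maximum of $w-\varphi$ we may work in a chart, where the coefficients are Lipschitz. Maximize $u_1(t,x)-u_2(t,x')-\varphi(t,x)-|x-x'|^2/\eta$ and apply Theorem 8.3 of [6]. Subtracting the two viscosity inequalities gives (5.2) up to errors $O(|x-x'|^2/\eta+|x-x'|)$. These errors are uniform in $v$ and tend to $0$ with $\eta$.

Choose $p\ge1$ larger than the growth exponents of $u_1$ and $u_2$, and put
$$
\Psi(t,x)=t^{-1}e^{a(T-t)}\Psi_p(x).
$$
By (4.1), if $a$ is large, the left side of (5.2) is strictly negative for every positive multiple of $\Psi$. Suppose $w>0$ somewhere. The ratio $w/\Psi$ tends to $0$ as $t\to0$ or $\rho\to\infty$, and it is nonpositive at $t=T$. So it attains a maximum $\eta>0$ in $(0,T)\times M$. At that point $w-\eta\Psi$ has the maximum value $0$, which contradicts (5.2).
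\fin

In $R^n$, an It\^o equation with bounded coefficients cannot explode, whatever their modulus of continuity. On manifolds the Lipschitz condition is the threshold.

\medskip
{\bf Theorem 5.3.} Let $\mu:(0,1]\to(0,\infty)$ be nondecreasing, with $\mu(s)/s\to\infty$ as $s\to0$. There is a complete surface with a smooth orthonormal frame $E_1,E_2$ such that
$$
|L_{xy}E_i(x)-E_i(y)|\le\mu(d(x,y)),\qquad0<d(x,y)\le1, \eqno{(5.3)}
$$
and with this property. For $U=[0,1]$, $b=0$, $\sigma_1=vE_1$, $\sigma_2=E_2$ and any $T>0$, some initial point and some admissible control make (1.2) explode before time $T$ with positive probability.

{\bf Proof: }Let $\beta$ be smooth, nonconstant and $1$-periodic, vanishing near the integers, with $|\beta|,|\beta'|\le1$. For large integers $N_k\ge k^2$ put $h(r)=k^2N_k^{-1}\beta(N_kr)$ on $[k,k+1]$, $k\ge1$, and put $h=0$ on $(-\infty,1]$. On $R^2$ take
$$
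g=e^{2h(r)}da^2+dr^2,\qquad E_1=e^{-h}\partial_a,\qquad E_2=\partial_r.
$$
The metric is complete because $h$ is bounded.

Consider a unit speed geodesic of length $s\le1$. It stays in a strip $k\le r\le k+2$, and we may assume $k\ge0$, since otherwise the strip is flat. Let $\vartheta$ be its angle with $E_1$. The left side of (5.3) is at most the oscillation of $\vartheta$. We have $|\dot\vartheta|\le|h'|$, and $e^h\cos\vartheta$ is constant by Clairaut's relation. So this oscillation is at most
$$
\min\Big\{(k+1)^2s,\ C\max_{[k,k+2]}|h|^{1/2}\Big\}.
$$
Choose $s_k$ such that $\mu(s)\ge(k+1)^2s$ for $s\le s_k$. Then choose the $N_k$ so large that the second term is at most $\mu(s_k)$ for every $k$. This proves (5.3).

Since $\nabla^2r(E_1,E_1)=h'$ and $\nabla^2r(E_2,E_2)=0$, the control $v_s=1_{\{h'(r_s)>0\}}$ gives
$$
dr_s=\tfrac12(h')^+(r_s)ds+dW^2_s.
$$
This equation has a strong solution up to explosion. So the control, extended by $0$ after that time, is admissible. For some $c>0$ and all $0\le z\le y$ we have $\int_z^y(h')^+\ge c(y^3-z^3)-C$. Hence
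$$
H(r)=\int_0^r\int_0^y\exp\Big(-\int_z^y(h')^+\Big)dz\,dy
$$
is bounded and increasing on $[0,\infty)$, and $H''+(h')^+H'=1$.

Start at time $0$ from $r_0>0$, and let $\tau$ be the exit time from $(0,\infty)$. It\^o's formula gives $E\tau=2(EH(r_\tau)-H(r_0))$. As $r_0\to\infty$ we have $H(r_0)\to H(\infty)$. So $E\tau\to0$, and the probability of leaving at $0$ tends to $0$. For large $r_0$, the state therefore reaches infinity before time $T$ with positive probability.
\fin

\end{document}
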